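# Balancing Effort and Performance without Foresight: An Optimal Learning Rate Rule for Monotone Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who pays for fast learning must commit effort before knowing whether it will pay off. The known closed-form optimal schedule requires the learner's own final performance, and covers one task without discounting. We determine exactly how much is lost, in the worst case, when no forecast is available. For an effort cost $\beta\mu^2$, consider the learning rate $\mu=\frac12\sqrt{L/\beta}$, where $L\ge0$ is the current loss. For squared error this is a Pearce–Hall rule. We prove that its total loss plus effort is at most $5/4$ times that of the best schedule chosen with full knowledge of the future. This holds in continuous time, for every horizon and discount function, and for every stream of problems with nonincreasing learning curves whose losses combine additively or submodularly. No causal policy has a smaller worst-case factor on this class, even if it randomizes or knows the distribution of streams. We find an optimal rule and the exact factor, which never exceeds 2, for every differentiable, strictly convex, superlinear effort cost.

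Three further results concern quadratic cost. For one fixed task with a known deadline and no discounting, an ideal episodic memory improves the worst-case factor only to $2\pi/(\pi+2)\approx1.222$. For arbitrarily changing smooth, strongly convex losses with condition number $\kappa$, the best factor is $\Theta(\sqrt\kappa)$, and the same rule attains this order. For many separate tasks that are present from the start and share one effort cost, the best deterministic factor is $(7+\sqrt{13})/6$.

---

A student who has made no progress for a week cannot tell whether a breakthrough is near or the material is out of reach. She also does not know what she will have to learn next month. She still has to decide how hard to work today. Such decisions matter because learning has metabolic and cognitive costs (Mery and Kawecki, 2005; Shenhav et al., 2013), and animals give up immediate reward in order to learn faster (Masís et al., 2023).

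Normative theories treat the decision as optimal control of known learning dynamics (Carrasco-Davis et al., 2024; Mignacco and Mori, 2025). Njaradi et al. (2026) found a closed form for one task under gradient flow. With effort cost $\beta\mu^2$ and no discounting, the optimal learning rate is $\sqrt{(P(T)-P(t))/\beta}$, where $P(T)$ is the performance that the optimal schedule will eventually reach. They proposed estimating $P(T)$ from episodic memory, treated discounting by approximation and simulation, and left several tasks open. Their motivating question, how a real agent with limited information can regulate its learning well, remained without a guarantee.

Associative learning theory offers a much simpler mechanism, in which the learning rate follows the unsigned prediction error (Pearce and Hall, 1980; Li et al., 2011). Its normative accounts usually rest on a statistical model of the environment (Behrens et al., 2007; Piray and Daw, 2021). Error-dependent rates have also been derived for particular models of online learning and spaced repetition (Barkai et al., 1995; Tabibian et al., 2019).

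Competitive analysis needs no such model, because it compares a policy with the best decision in hindsight. Blum et al. (2025) used it to study grit in a two-armed bandit. The closest mathematical work is on processors that trade delay against energy, where tying power to the current backlog is a standard idea (Albers and Fujiwara, 2007; Bansal et al., 2009; Andrew et al., 2010). Jobs there compete for the processor. When their sizes are unknown, constant factors are available for each power-law cost, but none holds for all convex costs (Chan et al., 2009; see also Moseley, 2010; Azar et al., 2015). A global learning rate instead acts on all pending problems at once. In this respect it resembles packet acknowledgment, where a fixed fee clears all pending packets and the optimal deterministic and randomized factors are $2$ and $e/(e-1)$ (Dooly et al., 2001; Karlin et al., 2003).

Here we formulate effort regulation for a stream of unknown learning problems (Section 1). We give a rule that uses only the current loss (Section 2.1) and prove that its worst-case factor is the best possible (Section 2.2). We then find how much an ideal memory can add (Section 2.3), the price of interference (Section 2.4), and a rule for deciding what to learn (Section 2.5). Section 3 discusses the implications, and Section 4 contains the proofs.

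## 1 Balancing Effort and Performance without Foresight

We measure performance by a loss $L=P_{\max}-P\ge0$. The ceiling $P_{\max}$ need not be attainable; zero squared error is a typical choice. A *schedule* is a locally integrable learning rate $\nu(t)\ge0$. Its accumulated *practice* is $M^\nu(t)=\int_0^t\nu$, and the loss it produces is $L^\nu(t)$. Its total cost is

$$
J(\nu)=\int_0^\infty D(t)\,\big[L^\nu(t)+C(\nu(t))\big]\,dt. \tag{1}
$$

The *discount* $D:[0,\infty)\to[0,1]$ is nonincreasing, with $D(0+)=1$. The *effort cost* $C:[0,\infty)\to[0,\infty)$ is continuously differentiable and strictly convex, with $C(0)=0$ and $C(u)/u\to\infty$. For $D(t)=\gamma^t\mathbf 1_{t<T}$, minimizing $J$ is equivalent to maximizing the internal reward of Njaradi et al. (2026). We call $D=\mathbf 1_{t<T}$, with $T$ finite, a *deadline*.

A *stream* consists of finitely many problems. Problem $j$ arrives at time $r_j\ge0$. It has a continuous learning curve $\ell_j(m,t)\ge0$ that is nonincreasing in both practice $m$ and time $t$. The dependence on time lets a problem lose its relevance. The total loss is

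$$
L^\nu(t)=F\big(x^\nu_1(t),\dots,x^\nu_n(t)\big),\qquad
x^\nu_j(t)=\begin{cases}\ell_j\big(M^\nu(t)-M^\nu(r_j),\,t\big)&t\ge r_j,\\ 0&t<r_j.\end{cases} \tag{2}
$$

Here $F\ge0$ is twice continuously differentiable on $\prod_j[0,\ell_j(0,0)]$. It is nondecreasing and *submodular*, meaning that $\partial_j\partial_kF\le0$ for $j\ne k$. Examples are the sum $\sum_jx_j$ and the probability $1-\prod_j(1-x_j)$ of failing a task that requires every skill.

Streams include the following cases.

- **One fixed task, with any smooth architecture.** Under gradient flow $\dot{\mathbf w}=-\nu\nabla L(\mathbf w)$, the weights depend only on $M^\nu(t)$. Hence $L^\nu(t)=\ell(M^\nu(t))$ with $\ell$ nonincreasing. This is the setting of Njaradi et al. We call any such one-problem stream a *fixed task*.
- **Lifelong learning with global plasticity.** Separate modules receive tasks at different times, and one signal sets the learning rate of all of them.
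- **A linear network with a drifting teacher.** Let inputs have second moment $\Sigma$, and let the teacher make independent centred jumps with covariances $Q_j$. For schedules that do not depend on the realized jumps, the mean loss is a sum of curves $\frac12\operatorname{tr}(\Sigma e^{-2m\Sigma}Q_j)$. Here $L$ denotes that mean loss.

The benchmark is $J^*=\inf_\nu J(\nu)$, the cost of a *clairvoyant* learner who knows the whole stream. A *causal policy* knows $C$ and $D$ and observes arrivals and losses up to the present. It may use unlimited memory and computation, and it may randomize. It has *factor* $R$ on a class of environments if $\mathbb EJ\le RJ^*$ on every member of the class.

## 2 Results

For one fixed task with quadratic cost, the optimal rate is $\sqrt{(L(t)-L(T))/\beta}$. Whatever $L(T)$ turns out to be, this lies between $0$ and $\sqrt{L(t)/\beta}$. Our central step is to show that the clairvoyant's rate stays in this interval for every stream, even though the clairvoyant can time its effort around future arrivals. The best response to ignorance is then the midpoint of the interval.

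### 2.1 A rule that needs no forecast

For a general effort cost, define the rule

$$
\mu(t)=\varphi\big(L^\mu(t)\big),\qquad \varphi(x)=\max_{u>0}\frac{u\,x}{x+C(u)}, \tag{3}
$$

and the constant

$$
R_C=1+\sup_{x>0}\frac{C(\varphi(x))}{x}. \tag{4}
$$

**Theorem 1.** *For every stream, discount and effort cost as in Section 1, the schedule $\mu$ produced by rule (3) satisfies*

$$
\int_0^\infty D(t)\,L^\mu(t)\,dt\le J^*. \tag{5}
$$

*Consequently $J(\mu)\le R_C\,J^*$. Moreover, $R_C\le2$.*

For $C(u)=\beta u^p$ with $p>1$, direct substitution gives

$$
\varphi(x)=\frac{p-1}{p}\Big(\frac{x}{\beta(p-1)}\Big)^{1/p},\qquad R_C=1+\frac{(p-1)^{p-1}}{p^p}.
$$

In particular, for quadratic cost,

$$
\mu(t)=\frac12\sqrt{\frac{L(t)}{\beta}}\qquad\text{gives}\qquad J(\mu)\le\frac54\,J^*. \tag{6}
$$

The rule does not use $D$, so a single run meets the guarantee for all horizons and discounts at once. It also does not need to detect arrivals. Inequality (5) says that its shortfall from the clairvoyant is at most the effort it spends.

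### 2.2 No policy does better

**Theorem 2.** *Fix an effort cost $C$ and $\varepsilon>0$.*

*(a) For every discount, there is a distribution over one-problem streams, in which the problem expires at a random time, such that every causal policy has $\mathbb EJ\ge(R_C-\varepsilon)\,\mathbb EJ^*$. The policy may randomize and may know the distribution.*

*(b) For every deadline and every deterministic causal policy, there is a fixed task with $J\ge(R_C-\varepsilon)J^*>0$ (taking $\varepsilon<1$).*

*(c) Let $C(u)=\beta u^p$ and fix a deadline. If a rule $\mu=f(L)$ has factor $R_C$ on fixed tasks, then $f(x)=\varphi(x)$ for all $x>0$.*

Thus $R_C$ is the exact price of not knowing the future. Parts (b) and (c) hold even if the tasks are restricted to gradient flow with one weight and a Lipschitz gradient.

### 2.3 The value of an ideal episodic memory

Suppose that episodes are independent draws from one distribution. Memory of earlier episodes can then do no more than reveal that distribution. By Theorem 2(a), this does not improve the worst-case factor when problems can expire. With a fixed task and a known deadline, it helps slightly.

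**Theorem 3.** *Consider fixed tasks with quadratic cost and a deadline, and let*

$$
\rho=\frac{2\pi}{\pi+2}=1.2220\ldots
$$

*There is a randomized causal policy with factor $\rho$. Conversely, for every $\varepsilon>0$ there is a distribution over fixed tasks on which every causal policy has $\mathbb EJ\ge(\rho-\varepsilon)\,\mathbb EJ^*$.*

Hence $\rho$ is the supremum, over task distributions, of the ratio between the Bayes-optimal expected cost and the clairvoyant expected cost. The lower bound again holds for one-weight gradient flow.

### 2.4 Interference and reversals

In a stream, practice never hurts. We now let the task change arbitrarily, so that learning the present task can damage later performance. The weights follow $\dot{\mathbf w}=-\nu(t)\nabla L_t(\mathbf w)$ from a given initial point, and $L^\nu(t)=L_t(\mathbf w(t))$. The loss and its gradient are piecewise continuous in $t$.

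**Theorem 4.** *Let the effort cost be quadratic. Suppose that every $L_t$ is nonnegative and $\alpha$-strongly convex, with a $\Lambda$-Lipschitz gradient, and put $\kappa=\Lambda/\alpha$. In every dimension and for every discount, rule (6) satisfies*

$$
J(\mu)\le\tfrac54\,(1+\sqrt\kappa)\,J^*.
$$

*For every $\varepsilon>0$ and all sufficiently long deadlines, no causal policy has factor $\frac23(1+\sqrt\kappa)-\varepsilon$ on this class, even if it randomizes and observes the entire current function $L_t$.*

For a perceptron with isotropic inputs, $\kappa=1$. The rule is then within $5/2$ of the clairvoyant for every piecewise continuous teacher trajectory, including reversals and outliers.

### 2.5 Deciding what to learn

Finally, let $n$ fixed tasks with separate parameters be present from the start. Task $i$ has its own rate $\mu_i$, practice $M_i$ and loss $L_i=\ell_i(M_i)$. The total loss is $L=\sum_iL_i$. The tasks compete through a shared effort cost $\beta(\sum_i\mu_i)^2$, and the clairvoyant may reorder or abandon them.

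**Theorem 5.** *In this model, the rule*

$$
\mu_i=\frac{L_i}{L}\cdot c\sqrt{\frac L\beta},\qquad c^2=\frac{1+\sqrt{13}}{12}, \tag{7}
$$

*with $\mu_i=0$ when $L=0$, has factor $(7+\sqrt{13})/6\approx1.768$ for every $n$ and every discount. For each deadline, any smaller factor is impossible for deterministic causal policies once $n$ is large enough.*

Proportional sharing is the weighted round-robin principle of scheduling, which has factor 2 on one machine of fixed speed and in several generalizations (Jäger and Warode, 2023; Jäger et al., 2026). Lam et al. (2013) combined round robin with speed scaling. Theorem 5 gives the exact factor for arbitrary learning curves when tasks may be left unfinished.

## 3 Discussion

### Associability as effort regulation

If the loss is a squared prediction error $\delta^2$, rule (6) reads $\mu=|\delta|/(2\sqrt\beta)$. This is the instantaneous form of Pearce–Hall associability. Theorems 1 and 2 derive it from the cost of plasticity alone, and single it out among all functions of the current loss. For a cost $\beta\mu^p$ the optimal rule is instead $\mu\propto|\delta|^{2/p}$. Under this account, the exponent that relates learning rate to error measures the curvature of the effort cost.

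### Confidence and persistence

Rule (6) coincides with the formula of Njaradi et al. for a learner who always expects to remove one quarter of its current loss. This expectation is often false, but it is safe. A fixed forecast is not. On the curve $\ell(m)=e^{-m}$, a learner who forecasts a final loss $\hat L\in(0,1)$ never gets below $\hat L$. It pays at least $\hat LT$, whereas $J^*\le4\sqrt\beta$. Its factor is therefore unbounded, and a long episode ends by confirming the pessimistic forecast.

### Scope and limitations

The factors compare total loss plus effort, not net reward, and they are less informative when irreducible loss dominates. They are worst-case statements, so forecasts can still help in predictable environments. All models are in continuous time, and we do not analyse finite step sizes. Theorem 1 excludes forgetting and gradient noise that grows with the learning rate. Theorem 4 allows interference but requires strong convexity, and its two constants differ by a factor of $15/8$. The lower bound in Theorem 5 covers deterministic policies only.

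### Closing remarks

Exact optimality requires a learner to predict its own future. For streams of monotone learning problems with quadratic effort cost, reacting to the present error comes within 25% of that ideal, and no causal mechanism can guarantee more.

## 4 Methods

### 4.1 Properties of the rule

The function $uC'(u)-C(u)$ is continuous and strictly increasing, and vanishes at $0$. For $x>0$, the quotient in (3) tends to zero as $u\to0$ and as $u\to\infty$. Its maximum is therefore attained at the unique $u_x$ with

$$
u_xC'(u_x)-C(u_x)=x.
$$

It follows that $0<\varphi(x)<u_x$ and that $\varphi$ is continuous on $[0,\infty)$. As a maximum of nondecreasing functions, $\varphi$ is nondecreasing.

Write $\varphi(x)=\theta u_x$ with $\theta=x/(x+C(u_x))$. Convexity gives $C(\varphi(x))\le\theta C(u_x)\le x$, so $R_C\le2$.

Between arrivals, the equation $\dot M=\varphi(L)$ has a bounded continuous right-hand side that is nonincreasing in $M$. The rule therefore defines a unique bounded schedule.

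For $g\ge0$ let $H(g)=\max_{u\ge0}\{gu-C(u)\}$. This function is convex and continuously differentiable, $H(0)=0$, and the unique maximizer is $H'(g)$. We will use the implication

$$
H(g)\le x\quad\Longrightarrow\quad H(g)\le g\,\varphi(x). \tag{8}
$$

It is trivial if $H(g)=0$. Otherwise put $y=H(g)$ and $u=H'(g)$, so that $y+C(u)=gu$. Then $\varphi(x)\ge\varphi(y)\ge uy/(y+C(u))=y/g$.

### 4.2 Proof of Theorem 1

Fix $T<\infty$. We show that any bounded schedule $\mu$ with $\mu\ge\varphi(L^\mu)$ satisfies

$$
\int_0^TL^\mu\le\int_0^T\big[L^\nu+C(\nu)\big]\qquad\text{for every schedule }\nu. \tag{9}
$$

This suffices. The case $T=\infty$ follows by monotone convergence. Moreover, $D(t)=\int_0^1\mathbf 1\{D(t)>y\}\,dy$, and each set $\{D>y\}$ is an initial interval. Integrating (9) over $y$ gives (5). For the rule, $C(\mu)\le(R_C-1)L^\mu$, which gives $J(\mu)\le R_CJ^*$.

**Step 1: smoothing.** Replace $\ell_j(m,t)$ by its average over $[m,m+\varepsilon]\times[t,t+\varepsilon]$ against a smooth kernel supported inside that square. The new curves are nonincreasing and have bounded first and second derivatives. They lie below the old curves and converge to them as $\varepsilon\to0$.

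Since $F$ and $\varphi$ are nondecreasing, the same schedule $\mu$ still satisfies $\mu\ge\varphi(L^\mu)$. By dominated convergence, it is enough to prove (9) for the smoothed stream. The constants below may depend on this stream, on $C$, on $T$ and on $\sup\mu$.

**Step 2: the marginal value of practice.** Given a schedule $\nu$ and times $s\le\tau\le T$, put

$$
k(s,\tau)=-\sum_{j:\,r_j\le s}\partial_jF\big(x^\nu(\tau)\big)\,\partial_m\ell_j\big(M^\nu(\tau)-M^\nu(r_j),\tau\big),\qquad G(s)=\int_s^Tk(s,\tau)\,d\tau.
$$

Each problem contributes a nonnegative amount to $k$. Thus $k\ge0$, and $k$ is nondecreasing in its first argument. Both $k$ and $G$ are bounded uniformly in $\nu$. For any other schedule $\nu'$, Taylor's theorem and Fubini's theorem give

$$
\int_0^TL^{\nu'}-\int_0^TL^\nu=-\int_0^TG\,(\nu'-\nu)+O\big(\|\nu'-\nu\|_1^2\big), \tag{10}
$$

uniformly in both schedules.

Now suppose that the learner follows $\mu$ free of charge until time $t$, and a clairvoyant then takes over. Define

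$$
W(t)=\min\Big\{\int_0^TL^\nu+\int_t^TC(\nu)\ :\ \nu=\mu\text{ on }[0,t)\Big\}.
$$

The minimum is attained. Superlinearity of $C$ makes a minimizing sequence uniformly integrable, so a subsequence converges weakly in $L^1$. Along it, practice converges pointwise and the loss integral converges. The convex effort integral is weakly lower semicontinuous.

Let $\nu$ be a minimizer, and let $G$ be its marginal value. On $[t,T]$, move $\nu$ a fraction $\theta$ of the way to $\bar\nu=H'(G)$. By (10) and convexity of $C$, the objective changes by at most

$$
\theta\int_t^T\big[G\nu-C(\nu)-H(G)\big]+O(\theta^2).
$$

The integrand is negative wherever $\nu\ne\bar\nu$, and zero elsewhere. We obtain the Pontryagin condition

$$
\nu=H'(G)\quad\text{almost everywhere on }[t,T]. \tag{11}
$$

In particular, minimizers are bounded uniformly in $t$.

**Step 3: the current loss bounds the value of practice.** We claim that the minimizer satisfies

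$$
H(G(s))\le L^\nu(s)\qquad\text{for all }s\in[t,T]. \tag{12}
$$

Fix $s$. For $\tau\ge s$, let

$$
g(\tau)=\int_\tau^Tk(s,\sigma)\,d\sigma.
$$

This is the part of $G(\tau)$ due to problems that had arrived by time $s$. Monotonicity of $k$ gives $g(\tau)\le G(\tau)$. By (11), $\nu(\tau)\ge H'(g(\tau))$ almost everywhere.

Let $B(\tau)$ be the value of $F$ at $x^\nu(\tau)$ after setting to zero all coordinates with $r_j>s$. By submodularity, zeroing these coordinates can only increase $\partial_jF$ for the remaining ones. Also $\partial_t\ell_j\le0$. Hence, almost everywhere,

$$
-B'(\tau)\ \ge\ \nu(\tau)\,k(s,\tau)\ \ge\ -H'(g(\tau))\,g'(\tau).
$$

Integrate from $s$ to $T$. Since $B(s)=L^\nu(s)$, $B(T)\ge0$, $g(s)=G(s)$ and $g(T)=0$, this proves (12).

**Step 4: delaying the takeover.** The last step is a performance-difference argument, in the spirit of Kakade and Langford (2002). Let $\nu$ attain $W(t)$. Let $\nu'$ equal $\mu$ before $t+h$ and $\nu$ afterwards. Then $\nu'$ is feasible for $W(t+h)$, and $\|\nu'-\nu\|_1=O(h)$. By (10) and (11),

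$$
W(t+h)-W(t)\le\int_t^{t+h}\big[G(\nu-\mu)-C(\nu)\big]+O(h^2)=\int_t^{t+h}\big[H(G)-G\mu\big]+O(h^2).
$$

By (12), (8) and $G\ge0$, the last integrand is at most $G\,[\varphi(L^\nu)-\varphi(L^\mu)]$.

The two schedules are bounded and agree before $t$, so $L^\nu-L^\mu=O(h)$ on $[t,t+h]$. The function $\varphi$ is uniformly continuous on the bounded range of the loss. Therefore $W(t+h)-W(t)\le o(h)$, uniformly in $t$.

Summing over finer and finer partitions gives $W(T)\le W(0)$. This is (9). ∎

### 4.3 Proof of Theorem 2

We use plateaus that end in a cliff. Placing the cliff just beyond the learner's stopping point is the familiar ski-rental adversary, also used by Blum et al. (2025).

Fix $x>0$ and put

$$
q=\varphi(x),\qquad a=C'(q),\qquad b=x+C(q)-qC'(q).
$$

Since $0<q<u_x$, both $a$ and $b$ are positive. Convexity gives

$$
x+C(u)\ge b+au\quad\text{for all }u\ge0, \tag{13}
$$

with equality exactly at $u=q$.

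Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. Consider one problem arriving at time $0$, with loss

$$
\ell(m,t)=x\,\psi(m-m_0)\,\psi(t-t_0).
$$

The clairvoyant can stay idle. It can also practise at rate $u_x$ until it has passed the cliff, paying at most $(x+C(u_x))/u_x=x/q$ per unit of practice. Thus

$$
J^*\le x\min\{t_0,\ m_0/q\}+O(\delta). \tag{14}
$$

Fix a policy and its random choices. Let $\mu$ be the schedule it uses if the loss stays at $x$ forever, and let $M$ be the corresponding practice. By causality, it follows this schedule as long as $t<t_0$ and $M(t)\le m_0$.

**(a)** Let $m_0$ and $t_0$ be independent exponential variables with rates $Ka$ and $Kb$. By (14),

$$
\mathbb EJ^*\le\frac{x}{K(b+aq)}+O(\delta)=\frac{x}{K(x+C(q))}+O(\delta).
$$

By (13), for any $s>0$,

$$
\mathbb EJ\ge\int_0^sD(t)\,(b+a\mu)\,e^{-K(bt+aM(t))}\,dt\ge\frac{D(s)\,(1-e^{-Kbs})}{K}.
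$$

This bound does not depend on the policy or its random choices. Let $\delta\to0$, then $K\to\infty$, then $s\to0$. The ratio of the two bounds tends to $1+C(\varphi(x))/x$. Choosing $x$ near the supremum in (4) proves (a).

**(b)** Remove the factor $\psi(t-t_0)$ and take $m_0=M(T)$. The policy sees a constant loss until the deadline, so

$$
J\ge bT+am_0\ge(x+C(q))\min\{T,\ m_0/q\}. \tag{15}
$$

Also $J\ge xT>0$, and (14) holds with $T$ in place of $t_0$. Let $\delta\to0$ and choose $x$ as before.

**(c)** For a power cost, $1+C(\varphi(x))/x=R_C$ for every $x>0$. If $f(x)\ne q$, the first inequality in (15) is strict, by an amount independent of $\delta$. The factor then exceeds $R_C$.

**Realization by gradient flow.** Add $\delta e^{-m}$ to each fixed-task curve, including the flat curve used to define $\mu$. This term reveals nothing about the cliff. The lower bounds on $J$ remain valid, and $J^*$ increases by at most $\delta T$.

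The resulting curve has $\ell'<0$. Define $w(m)=\int_0^m\sqrt{-\ell'}$ and $L(w(m))=\ell(m)$. Then $w'=-L'(w)$, so $\ell$ is the gradient-flow learning curve of $L$. The second derivative $L''=-\ell''/(2\ell')$ is bounded, and $L$ is quadratic near the end of the trajectory. It therefore extends to a nonnegative function on $\mathbb R$ with Lipschitz gradient. ∎

### 4.4 Proof of Theorem 3

Rescale time and practice so that $\beta=T=1$. Note that $1/\rho=\frac12+\frac1\pi$.

**Lower bound.** Use the curve $\psi(m-m_0)$, with

$$
\Pr(m_0>m)=S(m)=\cos^2\!\Big(\frac\pi2\min\{m,\tfrac12\}\Big).
$$

With probability $\frac12$ there is no cliff. As in (14),

$$
\mathbb EJ^*\le\mathbb E\min\{1,2m_0\}+2\delta=2\int_0^{1/2}S+2\delta=\frac1\rho+2\delta.
$$

Let $\mu$ be the policy's schedule on the flat curve, and put $\lambda=S(M(1))$. Along this schedule, $S-\lambda+S\mu^2\ge2\mu\sqrt{S(S-\lambda)}$. Substituting $y=\sin(\pi m/2)$ gives

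$$
\begin{aligned}
\mathbb EJ\ge\int_0^1S(M)(1+\mu^2)\,dt
&\ge\lambda+2\int_0^{M(1)}\sqrt{S(S-\lambda)}\,dm\\
&=\lambda+\frac4\pi\int_0^{\sqrt{1-\lambda}}\sqrt{1-\lambda-y^2}\,dy=1.
\end{aligned}
$$

Let $\delta\to0$. The gradient-flow realization of Section 4.3 applies unchanged.

**Upper bound.** Draw $v\in(0,1/\sqrt2)$ with density $\frac{4\rho}\pi\sqrt{1-v^2}$. Its total mass is $\frac{4\rho}{\pi}(\frac14+\frac\pi8)=1$. Define an increasing function $z:[0,1]\to[0,\frac12]$ by

$$
\sin\frac{\pi z(t)}2=\sqrt{1-\frac1{2(1-v^2)}}\ \sin\frac{\pi t}2.
$$

The policy uses $\mu(t)=\dot z(t)\sqrt{L(t)}$.

Let $m(z)$ solve $m'=\sqrt{\ell(m)}$ with $m(0)=0$, and put $f(z)=\ell(m(z))$. Then $L(t)=f(z(t))$, and

$$
J=\int_0^{z(1)}f(z)\Big(\dot z+\frac1{\dot z}\Big)dz.
$$

For $z\in[0,\frac12]$, define $r\ge0$ by $r^2=1-1/(2\cos^2(\pi z/2))$. The point $z$ is reached exactly when $v\le r$. Differentiating the definition of $z(t)$ shows that $\dot z^2=(r^2-v^2)/(1-v^2)$ there. The expected coefficient of $f(z)$ is therefore

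$$
\frac{4\rho}\pi\int_0^r\Big(\sqrt{r^2-v^2}+\frac{1-v^2}{\sqrt{r^2-v^2}}\Big)dv=\frac{4\rho}\pi\Big(\frac{\pi r^2}4+\frac\pi2-\frac{\pi r^2}4\Big)=2\rho.
$$

Hence $\mathbb EJ=2\rho\int_0^{1/2}f=\rho\int_0^1f(t/2)\,dt$. The last integral is the cumulative loss of rule (6). By (5), it is at most $J^*$. ∎

### 4.5 Proof of Theorem 4

Multiplying rates by $\beta^{1/2}$ and weights by $\beta^{1/4}$ sets $\beta=1$ and preserves $\kappa$.

**Upper bound.** We use the distance to the competitor as a potential, as is usual in online optimization with movement costs (e.g. Goel et al., 2019). Let $\mathbf w$ follow the rule, and let $\mathbf v$ follow any schedule $\nu$. Write

$$
X=L_t(\mathbf w),\qquad Y=L_t(\mathbf v),\qquad \Delta=\|\mathbf w-\mathbf v\|,\qquad \Phi=\sqrt{2/\alpha}\;\Delta.
$$

Smoothness and nonnegativity give $\|\nabla L_t\|^2\le2\Lambda L_t$. Where $\Delta>0$, put $\mathbf e=(\mathbf w-\mathbf v)/\Delta$, so that

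$$
\dot\Delta=-\tfrac12\sqrt X\,\langle\nabla L_t(\mathbf w),\mathbf e\rangle+\nu\,\langle\nabla L_t(\mathbf v),\mathbf e\rangle.
$$

If $X\ge Y$, strong convexity gives

$$
\langle\nabla L_t(\mathbf w),\mathbf e\rangle\ge\frac{X-Y}\Delta+\frac{\alpha\Delta}2\ge\sqrt{2\alpha(X-Y)}.
$$

Hence $\dot\Phi\le-(X-Y)+2\nu\sqrt{\kappa Y}$.

If $X<Y$, convexity gives $\langle\nabla L_t(\mathbf v),\mathbf e\rangle\le0$. Hence $\dot\Phi\le\sqrt\kappa\,X\le\sqrt\kappa\,Y$.

On the set where $\Delta=0$, we have $X=Y$, and $\dot\Phi=0$ almost everywhere. In all three cases,

$$
X+\dot\Phi\le(1+\sqrt\kappa)(Y+\nu^2).
$$

Integrate up to any time $T$, using $\Phi(0)=0$ and $\Phi(T)\ge0$. The rule's cost rate is $\frac54X$, which gives the claim for deadlines. General discounts follow as in Section 4.2.

**Lower bound.** Take one weight, starting at $0$. For $t<h$, let $L_t(w)=\frac\Lambda2(w-y)^2$ with $y=\sqrt{2/\Lambda}$. In this phase the loss equals $e^{-2\Lambda M(t)}$.

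For $t\ge h$, let $L_t(w)=\frac\alpha2(w-z)^2$. The target $z$ is either $0$ or $z_1=y(1-e^{-\Lambda h})$, with equal probability. The clairvoyant reaches $z$ at time $h$ by using rate $0$ or $1$, respectively, and pays nothing afterwards. Thus $\mathbb EJ^*\le3h/2$.

Any policy pays at least $he^{-2\Lambda h}$ in the first phase. If $M(h)>h$, its effort alone exceeds $h$ by Jensen's inequality. Otherwise its loss is at least $e^{-2\Lambda h}$ throughout.

In the second phase, let $\Delta=|w-z|$. This is nonincreasing, and

$$
L+\mu^2\ge2\mu\sqrt L=-\sqrt{2/\alpha}\;\dot\Delta.
$$

If $\Delta(T)\le h^2$, the second phase costs at least $\sqrt{2/\alpha}\,(\Delta(h)-h^2)$. Otherwise it costs at least $(T-h)\alpha h^4/2$. Since $\Delta(h)\le y$, the first bound holds in both cases once $T$ is large.

The weight $w(h)$ is independent of $z$, so $\mathbb E\Delta(h)\ge z_1/2$. Adding the two phases gives $\mathbb EJ\ge(1+\sqrt\kappa)h-O(h^2)$. Taking $h$ small proves the claim. ∎

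### 4.6 Proof of Theorem 5

Rescale practice so that $\beta=1$. For $c\ge0$ define

$$
\eta(c)=\min_{0\le\theta\le1}\Big\{1-\theta+\tfrac43c\,\theta^{3/2}\Big\}=\begin{cases}4c/3&c\le\frac12,\\[2pt] 1-\dfrac1{12c^2}&c\ge\frac12.\end{cases}
$$

For $0<c\le\frac12$ we have $(1+c^2)/\eta(c)\ge15/8$. For $c\ge\frac12$, put $s=c^2-\frac1{12}$. Then

$$
\frac{1+c^2}{\eta(c)}=\frac76+s+\frac{13}{144\,s}.
$$

The overall minimum is therefore $R=(7+\sqrt{13})/6$, attained at the value of $c$ in (7).

**Upper bound.** Fix $T$. Let $x_i(t)$ be the losses under rule (7), and let $X=\sum_ix_i$. Terms with $\sqrt X$ in the denominator are zero when $X=0$.

We first bound the practice that any allocation needs to reach a given loss. Suppose that $\sum_i\ell_i(m_i)\le y$. Whenever $x_i(t)>\ell_i(m_i)$, the rule has given task $i$ less than $m_i$ units of practice. Hence

$$
m_i\ge\int_0^T\mu_i\,\mathbf 1\{x_i>\ell_i(m_i)\}\,dt\ge\int_0^T\frac{c\,(x_i-\ell_i(m_i))_+}{\sqrt X}\,dt.
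$$

Summing over tasks gives

$$
\sum_im_i\ge\int_0^T\frac{c\,(X-y)_+}{\sqrt X}\,dt. \tag{16}
$$

Now take any competitor, with total loss $Y(t)$ and total rate $\nu(t)$, and put $\lambda=Y(T)$. For $y>\lambda$, let $N(y)=\int_0^T\nu\,\mathbf 1\{Y>y\}\,dt$. This is its total practice at the first time when $Y\le y$, so it is at least the right-hand side of (16). Therefore

$$
\begin{aligned}
\int_0^T(Y+\nu^2)\,dt
&\ge\lambda T+2\int_0^T\nu\sqrt{Y-\lambda}\,dt=\lambda T+\int_\lambda^\infty\frac{N(y)}{\sqrt{y-\lambda}}\,dy\\
&\ge\int_0^T\Big[\lambda+\frac{4c}{3\sqrt X}(X-\lambda)_+^{3/2}\Big]dt\ \ge\ \eta(c)\int_0^TX\,dt.
\end{aligned}
$$

The last step uses $\theta=(1-\lambda/X)_+$. The rule pays $(1+c^2)\int_0^TX$, so it has factor $R$ for every deadline. General discounts follow as in Section 4.2.

**Lower bound.** We adapt the scheduling adversary of Motwani et al. (1994). Show a deterministic policy $n$ tasks, each with constant loss $1/n$. Let $m_i$ be the practice it gives task $i$ by time $T$, and put $\bar c=\sum_im_i/T$. It behaves identically on the curves $\ell_i(m)=\psi(m-m_i)/n$. By Jensen's inequality, $J\ge(1+\bar c^2)T$.

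Let $\theta$ attain $\eta(\bar c)$, and put $k=\lfloor\theta n\rfloor$. A competitor selects $k$ tasks in uniformly random order and learns them one at a time. It uses rate $\sqrt{j/n}$ while $j$ selected tasks remain. The unselected tasks cost $(1-k/n)T$. The selected tasks and the effort together cost at most $2\sqrt{j/n}$ per unit of practice, and stopping at the deadline only lowers this amount. Averaging over the order gives

$$
J^*\le\Big(1-\frac kn\Big)T+2\Big(\frac{\bar cT}n+\delta\Big)\sum_{j=1}^k\sqrt{\frac jn}\ \le\ T\Big[\eta(\bar c)+\frac{1+2\bar c}n\Big]+2n\delta.
$$

Since $\eta(\bar c)\le(1+\bar c^2)/R$ and $1+2\bar c\le2(1+\bar c^2)$, we obtain

$$
\frac{J^*}{J}\le\frac1R+\frac2n+\frac{2n\delta}{T}.
$$

Let $\delta\to0$ and then $n\to\infty$. ∎
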